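# AdWords in Hindsight: Exact One-Pass Thresholds for Sparse Fractional Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

*Would a search engine earn more if it could postpone its decisions to the end of the day? We consider algorithms that read a packing LP with $N$ constraints in one pass, keep $N\,\mathrm{polylog}\,N$ bits, and then output a fractional solution. For unit bids we show that hindsight is worthless. For every finite list of allowed column patterns, the best ratio of such an algorithm equals the best online ratio, and both are given by a tradeoff-revealing LP. For arbitrary polynomially bounded integer data with at most $d$ nonzeros per column, we show that the one-pass threshold is exactly*

$$\sup_{z>1}\ \frac{z-1}{(z+d-1)\ln z}$$

*for every fixed $d$. When columns arrive grouped into queries, as in AdWords, and each charges at most $d$ budgets, the same formula holds with $z\ge e$.*

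## 1 Introduction

The deterministic AdWords algorithm of Mehta, Saberi, Vazirani and Vazirani [16] remembers one number per advertiser and never revisits a decision. For small bids, no online algorithm beats its ratio of $1-1/e$. Its authors derived it from a linear program for unit bids, found that arbitrary bids cost nothing more, and asked how far this method reaches in online and approximation algorithms.

We study the question against a much stronger class of competitors. A *semi-streaming* algorithm reads the day's log once, keeps any summary whose size is nearly linear in the number of constraints, and chooses its allocation afterwards with unlimited computation. We also let one ad draw on several budgets, such as those of a campaign, an account and a region. The offline problem is then a general packing LP with sparse columns. Allocations are fractional throughout, which corresponds to the limit of small bids.

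We find that both lessons of [16] hold in this setting. For unit bids, an online rule based on a tradeoff function is as good as every semi-streaming algorithm. For columns of any fixed sparsity, arbitrary bids are no harder in one pass than unit bids. This determines the one-pass approximability of packing LPs for every column sparsity.

### 1.1 Previous work

The semi-streaming model is due to Feigenbaum et al. [7], and its central example is matching. For one-sided vertex arrivals, Goel, Kapralov and Khanna [11] achieved $1-1/e$, and Kapralov [12] proved this optimal. For edge arrivals, Kapralov [13] turned a particular hard online instance into a streaming bound of $1/(1+\ln 2)$. Assadi, Jiang and Xiang [1] recently showed that the answer is $1/2$, also for preemptive online algorithms. (We describe [1] from memory; no proof below depends on it.) Paz and Schwartzman [18] achieve $1/2-\epsilon$ with edge weights. We know of no tight one-pass bound for fractional packing with three or more constraints per column, and of no general theorem transferring online bounds to streams.

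For online fractional matching the optimal ratio is $1/2$ under edge arrivals [10] and about $0.526$ under two-sided vertex arrivals [22, 19]. It is $(e-1)/(e+1)$ when each option of an arriving query uses two resources [2]. For $d$ resources, Buchbinder and Naor [4] obtained $\Theta(1/\log d)$. Tröbst and Udwani [20] sharpened this to $(1\pm o(1))/\ln d$, also with weights and free disposal. The impossibility results in these papers do not apply to streaming algorithms.

Optimal tradeoff functions for families of online problems with one resource per option appear in [5, 15]. A martingale view of online algorithms is developed in [14].

### 1.2 Our results

A *template* is a finite list of the combinations of kinds of rows that a column may contain, together with how the column arrives. Section 2 has the definitions. Edge arrivals and one-sided or two-sided vertex arrivals, in graphs or in hypergraphs of bounded rank, are all described by templates. Throughout, $N$ is the number of rows, including queries.

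**Theorem 1** *For every template $\mathcal T$ there is a number $\Gamma(\mathcal T)$, the limit of the values of explicit LPs, such that the following hold on unit-bid instances for every $\epsilon>0$.*

*(a) A deterministic online algorithm using $O(N\log N)$ bits has ratio $\Gamma(\mathcal T)-\epsilon$.*

*(b) For some $c>0$ and infinitely many $N$, there is a distribution of instances on which every one-pass algorithm using $N^{1+c/\log\log N}$ bits attains ratio $\Gamma(\mathcal T)+\epsilon$ with probability $o(1)$.*

*(c) No randomized online algorithm has expected ratio $\Gamma(\mathcal T)+\epsilon$, even with preemption and unlimited memory.*

Next let each column charge at most $d$ budgets, with arbitrary bids and revenue. Columns arrive singly in the *column model* and grouped by query in the *query model*. Put

$$\gamma_d(z)=\frac{z-1}{(z+d-1)\ln z},\qquad \Gamma_d^{\rm col}=\sup_{z>1}\gamma_d(z),\qquad \Gamma_d^{\rm qry}=\sup_{z\ge e}\gamma_d(z).$$

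**Theorem 2** *Fix $d\ge1$, $\epsilon>0$ and either model, and let $\Gamma_d$ be the corresponding constant. If bids, budgets and revenues are positive integers at most $W$, a deterministic one-pass algorithm using $O(N\log^2(NW))$ bits has ratio $\Gamma_d-\epsilon$. The template with exactly $d$ budgets per column has $\Gamma(\mathcal T)=\Gamma_d$, so by Theorem 1(b) this is optimal even for unit bids.*

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\Gamma_d^{\rm col}$ | $1$ | $1/2$ | $0.3642$ | $0.3107$ | $0.2805$ |
| $\Gamma_d^{\rm qry}$ | $1-1/e$ | $\frac{e-1}{e+1}$ | $0.3642$ | $0.3107$ | $0.2805$ |

The lower bounds $1-1/e$ and $1/2$ are those of [12] and [1]. Theorem 1 also gives a new threshold for ordinary, integral matching.

**Corollary 3** *Suppose the vertices on both sides of a bipartite graph arrive one at a time, each with its edges to earlier vertices. The one-pass semi-streaming threshold for finding a large matching is the constant $\approx0.526$ of [22, 19].*

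### 1.3 A New Technique

Think of the dual price of a row as a martingale. Our hard instances hold the algorithm to the sum of the final prices, which on average is the sum of the initial prices. The optimum uses a row when its price peaks. A fair walk started at $p$ reaches $s>p$ with probability $p/s$, and our LP finds the best way to exploit this gap.

Against an online algorithm, the prices in a column need only add up to $1$ on arrival. Against an algorithm with hindsight they must still do so at the end of the day, although each row lies in many columns. We achieve this with the Moran process of population genetics [17]. The share of any one type in a population performs a fair walk whose law does not depend on how the rest of the population is divided. So *any* prices adding up to $1$ can be coupled to keep that sum forever.

Each row carries a public tree of possible price paths and a hidden key selecting one path. Almost all columns join rows with complementary trees and effectively equal keys. The optimum uses the few others, which cannot be recognized until they have gone by.

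The keys come from the Ruzsa–Szemerédi construction of Fischer et al. [9], as used in [11, 12, 13]. For graphs, we credit to [1] the ideas of giving the two ends of an edge a common hidden future and of using random walks. What we add is the coupling for columns of any size and its exact match with an LP that also yields the algorithm.

## 2 Problem Definition

An instance is a linear program with $N$ rows:

$$\max\ \sum_e r_ex_e\quad\text{s.t.}\quad \sum_e a_{ie}x_e\le1\ \text{ for every row } i,\qquad x\ge0.$$

Its value is OPT. It arrives as a sequence of *items*. An item is either a single column, or a previously unmentioned row, its *head*, together with a set of columns containing that row. The rows of a column other than the head are its *tails*.

In the *column model*, each item is a single column with between $1$ and $d$ rows, called budgets. In the *query model*, each item has a head, called a query. The query has coefficient $1$ in the item's columns and occurs nowhere else, and each column has between $1$ and $d$ tails, called budgets. In both models a budget has $a_{ie}=b_{ie}/B_i$, where the bids $b_{ie}$, the sizes $B_i$ and the revenues $r_e$ are positive integers at most $W$. AdWords is the query model with $d=1$ and $r_e=b_{ie}$.

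An instance has *unit bids* if all revenues and nonzero coefficients equal $1$. A column is then a set of rows. A *pattern* is a nonempty finite list of *kinds*, with at most one place marked as the head, and a *template* is a nonempty finite set of patterns. In an instance of a template, each row has a known kind and each column fits some pattern, including the position of its head. When discussing a general template we write $d$ for the length of its longest pattern.

A *one-pass algorithm* using $S$ bits may inspect the current item freely but carries only $S$ bits to the next. Computation and random bits are free. It *attains ratio* $\Gamma$ if its final output is a feasible $x$ of value at least $\Gamma\cdot\mathrm{OPT}$, supported on columns that did arrive. An *online* algorithm fixes $x_e$ while processing the item containing $e$, and keeps $x$ feasible. A *preemptive* one may decrease $x_e$ later.

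## 3 A Tradeoff-Revealing LP

Fix a template and an integer $m\ge2$. A *count* $k\in\{0,\dots,m\}$ stands for the price $k/m$. Let $M_k$ be the maximum of a simple symmetric random walk started at $k$ and absorbed at $0$ and $m$. Then $M_0=0$, and

$$\Pr[M_k\ge l]=k/l\qquad(1\le k\le l\le m).$$

Write $q(k,l)=\Pr[M_k=l]$.

A *priced pattern* is a pattern with a count in each place, the counts adding up to at least $m$. Each place then has a *role* $\rho$, either $(\text{head},\tau,k)$ or $(\text{tail},\tau,k)$, where $\tau$ is its kind and $k$ its count. The program $L_m$ has a nonnegative variable $\mathrm{val}(\rho)$ for each role, written $\chi_\tau(k)$ for heads and $\varphi_\tau(k)$ for tails. It maximizes $\Gamma$ subject to

$$\mathbf E\max\{\chi_\tau(k),\varphi_\tau(M_k)\}\le k/m\qquad\text{for all }\tau,k,\tag{1}$$

$$\sum_{\text{places of }\pi}\mathrm{val}(\rho)\ge\Gamma\qquad\text{for all priced patterns }\pi.\tag{2}$$

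Call its value $\Gamma_m$. With one extra variable for each maximum, this is a feasible and bounded LP with rational data.

Its dual $D_m$ chooses a probability distribution $\nu$ on priced patterns and nonnegative $\mu,h,g$. Let $D(\rho)$ be the expected number of places with role $\rho$ under $\nu$. The dual is

$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_{\tau,k}\mu_\tau(k)\,k/m\\ \text{subject to}\quad&h_\tau(k,l)+g_\tau(k,l)\le\mu_\tau(k)\,q(k,l),\\ &\textstyle\sum_lh_\tau(k,l)=D(\text{head},\tau,k),\\ &\textstyle\sum_kg_\tau(k,l)=D(\text{tail},\tau,l).\end{aligned}$$

Duality gives "$\ge$" in the last two lines, and decreasing $h$ and $g$ makes them equalities. In words, a mass $\mu_\tau(k)$ of rows is born at count $k$. Each row is used either as a head at birth or as a tail at its peak.

**Lemma 4** *$L_m$ has an optimal solution in which every $\chi_\tau$ and $\varphi_\tau$ is nondecreasing and $\varphi_\tau(k)\le\chi_\tau(k)\le k/m$.*

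**Proof:** Replace the value of each function at $k$ by its minimum over $k'\ge k$. This preserves (1). It preserves (2) because raising counts in a priced pattern gives a priced pattern. Then replace $\chi_\tau$ by $\max\{\chi_\tau,\varphi_\tau\}$. Since $M_k\ge k$, the left side of (1) does not change. The last inequality follows from (1). □

## 4 An Online Algorithm for Unit Bids

Fix a solution as in Lemma 4. Each row keeps a *credit* $y$, initially zero. For a row of kind $\tau$, the *tail level* is $\ell(y)=\max\{l:\varphi_\tau(l)\le y\}$, and the *head level* is defined in the same way from $\chi_\tau$. A column of the current item is *open* if the tail levels of its tails, plus the head level of its head if it has one, add up to less than $m$.

**Algorithm 1:** While the current item has an open column, do the following.

1. Choose an open column $e$ whose sum $s$ of tail levels is smallest.
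2. Raise $x_e$ by $m^{-2}$.
3. Per unit of increase, credit each tail of level $l$ at rate $(l+1)/m$, and credit the head, if any, at rate $(m-s)/m$.

The allocation actually made is $x/(1+2/m)$.

For a row that is never a head, the level depends only on the fraction spent, as in [16]. The analysis is a primal-dual argument in the style of [3, 22].

**Lemma 5** *Every row has load at most $1+2/m$ under $x$.*

**Proof:** Fix a row and drop the subscript $\tau$. Let

$$C(y)=\int_y^{\varphi(m)}\frac{m}{\ell(u)+1}\,du,$$

with $C(y)=0$ for $y\ge\varphi(m)$. We claim that for $1\le k\le m$,

$$\frac mk\,y+C(y)\le1\qquad\text{whenever }\chi(k-1)\le y\le\chi(k).\tag{3}$$

For $\chi(k)\le u<\varphi(m)$ we have $\ell(u)\ge k$, so $\Pr[\varphi(M_k)>u]=k/(\ell(u)+1)$. The left side of (1) therefore equals $\chi(k)+\frac kmC(\chi(k))$, which gives (3) at $y=\chi(k)$. For $u\ge\chi(k-1)$ the integrand is at most $m/k$, so lowering $y$ does not increase the left side of (3).

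Let $y$ and $k-1$ be the row's credit and head level just before its last step as a head. If there is no such step, take $y=0$ and $k=1$. In that step the column was open, so the head's rate was at least $k/m$. Its earlier rates were no smaller, because tail levels never fall. Its load as a head is thus at most $\frac mky+m^{-2}$.

As a tail, the row takes steps only at levels $l<m$. Every step at level $l$ except the last keeps its credit within that level. Its load as a tail is therefore at most $C(y)+m\cdot m^{-2}$. Now apply (3). □

**Proposition 6** *Algorithm 1 has ratio at least $\Gamma_m/\big((1+d/m)(1+2/m)\big)$ and uses $O(N\log N)$ bits.*

**Proof:** A row takes part in a step only while its credit is below $1$, and it then gains at least $m^{-3}$. So there are $O(m^3N)$ steps. All credits are multiples of $m^{-3}$, and the memory bound follows.

When an item is finished, the levels in each of its columns form a priced pattern. By (2), the credits in that column add up to at least $\Gamma_m$. By weak duality the total credit is at least $\Gamma_m\cdot\mathrm{OPT}$. Each unit of $x$ creates at most $1+d/m$ credit, and Lemma 5 gives feasibility. □

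## 5 A One-Pass Algorithm for Arbitrary Bids

With arbitrary revenues no online algorithm has a constant ratio, so the algorithm must now use hindsight. It stores a few columns and solves the LP on them at the end. We combine the residual revenues of [18] with the exponentially priced load profiles used for free disposal [8, 20]. The combination was suggested by the quantile inequality of [6].

Fix $z>1$, with $z\ge e$ in the query model, and a small $\epsilon$ with $1/\epsilon$ an integer. Put

$$\alpha=\frac1{z+d-1},\qquad p(f)=\alpha z^f,\qquad \gamma=\gamma_d(z)=\frac{1-d\alpha}{\ln z}=\frac{p(1)-\alpha}{\ln z}.$$

For $d=1$ and $z=e$, the function $1-p$ is the tradeoff function of [16].

Each budget $i$ keeps a nonincreasing step function $f_i:[0,\infty)\to[0,1]$, initially zero. Let $[0,\theta_i)$ be the set where $f_i=1$. The *residual* of a column is

$$\delta_e=r_e-\sum_ia_{ie}\theta_i.$$

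Here and below, a sum involving $a_{ie}$ runs over the budgets of $e$.

If $\delta_e\le0$, the *score* $\sigma_e$ is $0$. Otherwise let the *window* $I_{ie}$ be the half-open interval starting at $\theta_i$ whose length is $\delta_e/a_{ie}$, rounded up to a multiple of $\epsilon/W$. Thus $\delta_e\le a_{ie}|I_{ie}|\le\delta_e+\epsilon r_e$. Define

$$\pi_e=\sum_ia_{ie}\int_{I_{ie}}p(f_i(\theta))\,d\theta,\qquad \sigma_e=\delta_e-\pi_e-\epsilon r_e.$$

**Algorithm 2:** Repeat the following while the current item has a column of positive score and its query, if any, is not used up.

1. Choose a column $e$ of largest score and store it.
2. Let $\Delta$ be the largest power of two with $\Delta\max_ia_{ie}\le\epsilon$. In the query model, reduce $\Delta$ if necessary to the unused part of the query's one unit, and use up that much.
3. For each budget $i$ of $e$, replace $f_i$ by $\min\{1,f_i+a_{ie}\Delta\}$ on $I_{ie}$.

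At the end of the stream, output an optimal solution on the stored columns.

Windows start at $\theta_i$, so each $f_i$ stays nonincreasing. Let $V$ be the sum of $\Delta\delta_e$ over all steps.

**Lemma 7** *The output has value at least $V/(1+\epsilon)$.*

**Proof:** Take an optimal dual solution of the stored LP, with values $P_i$ on budgets and $P_q$ on queries. In the column model read $P_q=0$. For every step,

$$P_q+\sum_ia_{ie}\,\big|I_{ie}\cap[0,P_i)\big|\ \ge\ \delta_e.$$

Indeed, if some $[0,P_i)$ contains its whole window, that term suffices. Otherwise every intersection has length at least $P_i-\theta_i$, and we use $P_q+\sum_ia_{ie}P_i\ge r_e$.

Multiply by $\Delta$ and sum over the steps. The values of $\Delta$ for one query add up to at most $1$. A point $\theta$ lies in a window of $i$ only while $f_i(\theta)<1$, so the amounts $a_{ie}\Delta$ it receives add up to at most $1+\epsilon$. Hence $V\le\sum_qP_q+(1+\epsilon)\sum_iP_i$. □

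**Lemma 8** $\ z^\epsilon V\ge(\gamma-2\epsilon/\ln z)\,\mathrm{OPT}$.

**Proof:** Put $\gamma'=\gamma-2\epsilon/\ln z$ and

$$y_i=\frac1{\ln z}\int_0^\infty\big(p(f_i(\theta))-\alpha\big)\,d\theta.$$

These numbers start at zero and never decrease. For a query $q$, let $y_q$ be the sum of $\Delta\sigma_e$ over its steps. A step raises $\sum_iy_i$ by at most $z^\epsilon\Delta\pi_e$, and $\pi_e+\sigma_e\le\delta_e$. So the final $y$ has total at most $z^\epsilon V$. By weak duality, it suffices to show that $y$ covers every column $e$ to the extent $\gamma'r_e$.

At any moment with $\delta_e>0$, integrating over $[0,\theta_i)$ and $I_{ie}$ gives

$$\sum_ia_{ie}y_i\ \ge\ \gamma(r_e-\delta_e)+\frac{\pi_e-d\alpha(\delta_e+\epsilon r_e)}{\ln z}\ \ge\ \gamma'r_e-\frac{\sigma_e}{\ln z}.\tag{4}$$

If $\delta_e\le0$, the left side is at least $\gamma r_e$, so the outer inequality still holds.

If the item of $e$ ends with no positive score, (4) is enough. Otherwise its query $q$ was used up, and $\ln z\ge1$. Each step of $q$ had a positive score $\sigma$ at least as large as the current $\sigma_e$. So the final values satisfy $\sum_ia_{ie}y_i+\sigma\ge\gamma'r_e$. Averaging with the weights $\Delta$ gives $\sum_ia_{ie}y_i+y_q\ge\gamma'r_e$. □

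**Proposition 9** *Algorithm 2 uses $O(N\log^2(NW))$ bits, and its ratio tends to at least $\gamma_d(z)$ as $\epsilon\to0$.*

**Proof:** The ratio follows from Lemmas 7 and 8.

At most one step per query has a reduced $\Delta$. Charge every other step to a budget $i$ maximizing $a_{ie}$, so that $a_{ie}\Delta>\epsilon/2$. A positive score implies $\delta_e>\epsilon r_e$ and $\theta_i<r_e/a_{ie}\le W^2$. The window therefore has length at least $\epsilon\max\{\theta_i,1/W\}$, and $2/\epsilon$ charges raise $\theta_i$ by at least that much. So each budget is charged $O(\epsilon^{-2}\log(2W))$ times.

A step stores one column and creates at most $d$ breakpoints. Breakpoints are multiples of $\epsilon/W$ of size $O(W^2)$. Values of $B_if_i$ are multiples of a power of two that is at least $\epsilon/(2W)$. Thus each step costs $O(\log(NW))$ bits. □

## 6 A Lower Bound for One-Pass Algorithms

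Fix a template, an integer $m\ge2$, a rational optimal solution $(\nu,\mu,h,g)$ of $D_m$, and a small $\epsilon>0$. We turn this solution into a distribution of unit-bid instances. All parameters are constants except $w$, which tends to infinity, and those defined from it.

### 6.1 Price trees

Let $R=\lceil m^2/\epsilon\rceil$.

**Definition:** A *price tree* of depth $H$ assigns a count to every string over $\mathbb Z_R$ of length at most $H$. Among the $R$ children of an internal node with count $k$, exactly $k(m-k)$ have count $k+1$, exactly $k(m-k)$ have count $k-1$, and the rest have count $k$. The set of price trees of depth $H$ with root count $k$ is $\mathcal F(k,H)$.

By induction on $H$, the automorphisms of the rooted $R$-ary tree act transitively on $\mathcal F(k,H)$.

**Lemma 10** *If the counts $k_1,\dots,k_c$ add up to at least $m$, there are jointly distributed trees $G_1,\dots,G_c$, with $G_i$ uniform on $\mathcal F(k_i,H)$, such that $\sum_iG_i\ge m$ at every node.*

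**Proof:** At the root, choose subsets of $[m]$ of sizes $k_1,\dots,k_c$ whose union is $[m]$. Label $m^2$ of the children of each node by the pairs $(a,b)\in[m]^2$. On passing to child $(a,b)$, put $b$ in exactly those sets that contain $a$. At the other children change nothing.

The union remains $[m]$. A set of size $k$ grows for $k(m-k)$ pairs and shrinks for $k(m-k)$ pairs. So the sizes form price trees with sum at least $m$. Apply one uniformly random automorphism to all of them. □

Reading any price tree along a uniformly random string gives a lazy version $\kappa_0,\kappa_1,\dots$ of the walk of Section 3. It moves with probability at most $\epsilon/2$ in each step. Call $(\kappa_0,\dots,\kappa_L)$ *good* if $\kappa_1=\kappa_0$ and $\kappa_L\in\{0,m\}$. Let $q_L(k,l)$ be the probability that a walk from $k$ is good and has maximum $l$. Choose $L\ge1$ so that

$$q_L(k,l)\ge(1-\epsilon)\,q(k,l)\qquad\text{for all }k,l.\tag{5}$$

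There will be $T=\lceil 2L/\epsilon\rceil$ rounds. Round $t$ is *active* if $L<t\le T-L$.

### 6.2 Keys

Choose $0<\eta<1$ with $2\eta T^2\sum_{\tau,k}\mu_\tau(k)\le\epsilon$. Put $Q=\lceil4^{R/\eta}\rceil$ and $K=2^w$.

At most $2^wQ^{(1-\eta/R)w}\le Q^w/K$ words in $[Q]^w$ agree with a given word in $\eta w/R$ or more positions. Choosing words greedily and taking their graphs gives sets $S_1,\dots,S_K\subseteq[w]\times[Q]$ of size $w$ with pairwise intersections at most $\eta w/R$.

A *key* is a vector $\xi\in\mathbb Z_{Rw}^{[w]\times[Q]}$. For a *direction* $j\in[K]$, let $\xi(S_j)\in\{0,\dots,Rw-1\}$ be the sum of its coordinates in $S_j$ modulo $Rw$. Its *label* is

$$\mathrm{lab}_j(\xi)=\lfloor\xi(S_j)/w\rfloor\in\mathbb Z_R.$$

Call $\xi$ *$j$-fragile* if $\xi(S_j)\bmod w<\eta w$. A uniform key has a uniform label, and for large $w$ it is $j$-fragile with probability at most $2\eta$.

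Suppose we add $y\in\{0,\dots,R-1\}$ to all coordinates of a key that lie in $S_j$. Then:

- **(K1)** The label in direction $j$ increases by $y$ modulo $R$.
- **(K2)** The label in a direction $j'\ne j$ is unchanged, unless the resulting key is $j'$-fragile.

The first holds because $\xi(S_j)$ increases by $yw$. The second holds because $\xi(S_{j'})$ increases by at most $\eta w$.

### 6.3 The instance

**Rows.** Let $Z$ be the set of arrays of keys $(\xi_{t,s})_{1\le t\le s\le T}$. For each kind $\tau$, count $k$ and *birth round* $b\in[T]$ there is a *pool* of rows of kind $\tau$. It consists of all triples of a copy number, a tree $F\in\mathcal F(k,T-b+1)$ and an array in $Z$.

The number of copies is $A\mu_\tau(k)/|\mathcal F(k,T-b+1)|$. We choose the integer $A$ so that each such number is either zero or an integer at least $d^2/\epsilon$. With $n=A|Z|$, the pool has $\mu_\tau(k)n$ rows. Thus $N=nT\sum_{\tau,k}\mu_\tau(k)=2^{\Theta(w\log w)}$.

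**Counts.** Choose directions $J=(j_1,\dots,j_T)$ uniformly and independently. They give each row a string $u\in\mathbb Z_R^T$, where

$$u_s=\sum_{t\le s}\mathrm{lab}_{j_t}(\xi_{t,s}).$$

The row's count in round $t\ge b$ is $F(u_b\dots u_{t-1})$. Its *final count* is $F(u_b\dots u_T)$.

Fix a round $t\ge b$. Call the keys with first index less than $t$ *early*, and write $\xi^{\ge t}$ for the remaining, *late*, keys. The early keys and $j_1,\dots,j_{t-1}$ determine $u_1,\dots,u_{t-1}$. They also contribute a vector $c$ to the rest of the string, so that

$$(u_t,\dots,u_T)=c+o_t(\xi^{\ge t}),$$

where $o_t$ is the contribution of the late keys.

The row's *outlook* in round $t$ is the price tree $y\mapsto F(u_b\dots u_{t-1},\,c+y)$ of depth $T-t+1$, with $c$ truncated to the length of $y$. It does not depend on the late keys or on $j_t,\dots,j_T$. The row's later counts are read from its outlook along the string $o_t(\xi^{\ge t})$.

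For $y=(y_t,\dots,y_T)$ with entries in $\{0,\dots,R-1\}$, let $\Delta_j(y)$ be the change to the late keys that adds $y_s$ to the coordinates $S_j$ of $\xi_{t,s}$, for each $s\ge t$. By (K1), every array $\zeta$ of late keys satisfies

$$o_t(\zeta+\Delta_{j_t}(y))=o_t(\zeta)+y.\tag{6}$$

**Columns.** For an active round $t$ and a direction $j$, a set of distinct rows $v_1,\dots,v_c$ is a *$(t,j)$-candidate* if:

1. it fits a pattern of the template, with its head, if any, born in round $t$ and its tails born earlier;
2. the outlooks of its rows in round $t$ add up to at least $m$ at every node;
3. for some $\zeta$ and $y^1,\dots,y^c$, the late keys of each $v_i$ equal $\zeta+\Delta_j(y^i)$.

A set is *new* in the first round in which it is a candidate for some direction. Independently of $J$ and of each other, mark all sets of rows *present* with probability $1-\epsilon$. In round $t$ the stream lists the new sets that are present, grouped by head, in a fixed order.

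A row born in round $t$ is not mentioned earlier, and in round $t$ it occurs only as a head. So this is an instance of the template. The candidates of rounds $1,\dots,t$ do not depend on $j_t,\dots,j_T$.

Let $E_{t,j}$ consist of the sets that are new in round $t$ and are $(t,j')$-candidates only for $j'=j$. For each $t$, these $K$ families are disjoint. Call the members of $\bigcup_tE_{t,j_t}$ *special*.

### 6.4 Analysis

We show that the special columns are necessary, that the optimum is large, and that a small memory cannot retain many special columns.

**Lemma 11** *For every $J$, a feasible solution puts total weight at most $(\Gamma_m+\epsilon)nT$ on columns that are not special.*

**Proof:** Call a row fragile if one of its keys $\xi_{t,s}$ is $j_t$-fragile. There are at most $2\eta T^2N\le\epsilon nT$ such rows. Give them price $1$, and give every other row its final count divided by $m$.

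For fixed $J$, a uniform array of keys gives a uniform string $u$, because of the keys $\xi_{s,s}$. So the average final count in a pool equals its root count. The total price is therefore at most

$$nT\sum_{\tau,k}\mu_\tau(k)\frac km+\epsilon nT=(\Gamma_m+\epsilon)nT.$$

A column that is not special is a $(t,j)$-candidate for some $t$ and some $j\ne j_t$. If it has a fragile row, its price is at least $1$. Otherwise (K2) and condition 3 show that all its rows have $o_t(\xi^{\ge t})=o_t(\zeta)$. They read their outlooks along the same string, so by condition 2 their final counts add up to at least $m$. Weak duality finishes the proof. □

**Lemma 12** *With probability $1-o(1)$, $\ \mathrm{OPT}\ge(1-\epsilon)^5nT$.*

**Proof:** Fix $J$. We first decide how much of each row to use in each round, and then assemble these amounts into candidates.

*Weights.* Consider a row $v$ in a pool $(\tau,k,b)$ with $b\le T-L$. Suppose its counts in rounds $b,\dots,b+L$ form a good sequence with maximum $l$. Give it the two weights

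$$\frac{(1-\epsilon)\,h_\tau(k,l)}{\mu_\tau(k)\,q_L(k,l)}\qquad\text{and}\qquad\frac{(1-\epsilon)\,g_\tau(k,l)}{\mu_\tau(k)\,q_L(k,l)}.$$

The first is for the role $(\text{head},\tau,k)$ in round $b$. The second is for the role $(\text{tail},\tau,l)$ in the first round after $b$ in which its count is $l$. That round exists because $\kappa_1=\kappa_0$. All other weights are zero.

Write $U_{t,\rho}(v)$ for the weight of $v$ for role $\rho$ in round $t$. By (5) and the first constraint of $D_m$, the weights of a row add up to at most $1$. Within each pool the count sequences are distributed as the lazy walk. Summing over birth rounds and using the other constraints of $D_m$ gives

$$\sum_vU_{t,\rho}(v)=(1-\epsilon)\,n\,D(\rho)\qquad\text{for every active }t.\tag{7}$$

*A uniformity claim.* Fix an active $t$ and a role $\rho$ with count $k$ and $D(\rho)>0$. Draw $v$ with probability proportional to $U_{t,\rho}(v)$, and draw $y$ uniformly and independently. Let $G$ be the outlook of $v$, and let $\zeta=\xi^{\ge t}(v)-\Delta_{j_t}(y)$. We claim that $G$ is uniform on $\mathcal F(k,T-t+1)$, that $\zeta$ is uniform, and that they are independent.

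Write a row as $(v^-,\xi^{\ge t})$, where $v^-$ consists of its pool, copy number, tree and early keys. The probability of a pair $(G,\zeta)$ is proportional to

$$\sum_{v^-\text{ with outlook }G}\ \ \sum_yU_{t,\rho}\big(v^-,\ \zeta+\Delta_{j_t}(y)\big).$$

By (6), the inner sum reads $G$ along every string exactly once. All trees in $\mathcal F(k,T-t+1)$ have the same multiset of count sequences, and a weight depends only on the pool and the count sequence. So the inner sum depends only on the pool of $v^-$ and its counts up to round $t$.

Now take another tree $G'\in\mathcal F(k,T-t+1)$. Replacing the subtree at $u_b\dots u_{t-1}$ is a bijection from the $v^-$ with outlook $G$ to those with outlook $G'$. It preserves the pool and the counts up to round $t$. This proves the claim.

*Assembling columns.* Fix an active $t$ and a priced pattern $\pi$ with $\nu(\pi)>0$ and roles $\rho_1,\dots,\rho_c$. Draw $G_1,\dots,G_c$ from Lemma 10, and draw one independent uniform $\zeta$. Independently for each $i$, draw $(v_i,y^i)$ from the experiment of the claim for $\rho_i$, conditioned on the outcome $(G_i,\zeta)$.

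By the claim, $v_i$ has law proportional to $U_{t,\rho_i}$. The copy numbers are conditionally uniform and independent, so the $v_i$ are distinct with probability at least $1-\epsilon$. When distinct, they form a $(t,j_t)$-candidate. Give each candidate $(1-\epsilon)n\nu(\pi)$ times the probability that it is drawn in this way, and sum over $t$ and $\pi$ to obtain $x$.

By (7), the load of a row $v$ is at most $\sum_{t,\rho}U_{t,\rho}(v)\le1$. The value of $x$ is at least $(1-\epsilon)^2n(T-2L)\ge(1-\epsilon)^3nT$.

Finally, restrict $x$ to the present sets, all of which occur in the stream. The remaining value has mean at least $(1-\epsilon)^4nT$ and variance at most $\sum_ex_e^2\le N=O(n)$. Chebyshev's inequality completes the proof. □

**Lemma 13** *Let a one-pass algorithm use $S\le n\sqrt K$ bits, and fix an active round $t$. The probability that its output uses only present sets and uses at least $\epsilon n$ members of $E_{t,j_t}$ is $o(1)$.*

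**Proof:** Fix the algorithm's random bits, all directions other than $j_t$, and the marks of all sets that are not new in round $t$. The marks of the new sets and the direction $j_t$ remain independent.

The stream after round $t$ is now a function of $j_t$. So the output is a function of $j_t$ and of the memory state $\sigma$ at the end of round $t$. Let $O(\sigma,j)$ be the part of its support in $E_{t,j}$ when $j_t=j$. Call $(\sigma,j)$ *lucky* if $|O(\sigma,j)|\ge\epsilon n$ and all members of $O(\sigma,j)$ are present.

For a fixed $\sigma$ these $K$ events are independent, because the families $E_{t,j}$ are disjoint. Each has probability at most $e^{-\epsilon^2n}$. Put $K'=\lceil K^{2/3}\rceil$. The probability that some state is lucky with $K'$ or more directions is at most

$$2^S\big(Ke^{-\epsilon^2n}\big)^{K'}=o(1).$$

Outside this event, the actual state is lucky with fewer than $K'$ directions. The marks and the actual state are independent of $j_t$, so $(\sigma,j_t)$ is lucky with probability at most $K'/K+o(1)=o(1)$. □

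**Proof of Theorem 1:** We have $N=\Theta(n)$ and $\sqrt K=N^{\Omega(1/\log\log N)}$. So $N^{1+c/\log\log N}\le n\sqrt K$ for some $c>0$ and all large $w$.

A feasible solution has $x_e\le1$ for every $e$. By Lemmas 11 and 13, with probability $1-o(1)$ the output of a one-pass algorithm with this memory is either invalid or has value at most $(\Gamma_m+2\epsilon)nT$. By Lemma 12 its ratio is then at most $(\Gamma_m+2\epsilon)/(1-\epsilon)^5$, again with probability $1-o(1)$.

A preemptive algorithm holds total weight at most $N$ at the end of round $t$, and its solution at that time is independent of $j_t$. Its expected weight on $E_{t,j_t}$ is thus at most $N/K$, and this weight can only fall. By Lemma 11 its expected final value is at most $(\Gamma_m+\epsilon+o(1))nT$.

Since $\epsilon$ was arbitrary, neither kind of algorithm beats $\Gamma_m$ by a constant, for any $m$. Comparing with Proposition 6 gives $\limsup_m\Gamma_m\le\inf_m\Gamma_m$. So $\Gamma(\mathcal T)=\lim_m\Gamma_m$ exists, and all three parts follow. □

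**Proof of Corollary 3:** Take two kinds, left and right, and the two patterns in which one is the head and the other the tail. Averaging the variables of the two kinds shows that $L_m$ has the same value as with a single kind, so announcing the sides makes no difference.

By Theorem 1, $\Gamma(\mathcal T)$ is the optimal ratio for online fractional matching when all vertices arrive online. Wang and Wong [22] achieve a constant $\approx0.526$ for that problem, and Tang [19] proves it optimal. In a bipartite graph, the support of a fractional matching contains an integral matching at least as large. So parts (a) and (b) both carry over. □

## 7 Solving the LP for $d$ Budgets

Let $\mathcal T_d^{\rm col}$ have one pattern, consisting of $d$ tails of one kind. Let $\mathcal T_d^{\rm qry}$ add a head of a second kind to this pattern.

**Lemma 14** *Let $p_1,\dots,p_d\ge0$ be random variables with $\sum_i\Pr[p_i\ge s]\le\lambda/s$ for all $s>0$. Then*

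$$\Gamma(\mathcal T_d^{\rm qry})\le\lambda+\mathbf E\Big(1-\sum_ip_i\Big)^+.$$

*If $\sum_ip_i\ge1$ almost surely, then also $\Gamma(\mathcal T_d^{\rm col})\le\lambda$.*

**Proof:** Take a solution as in Lemma 4, and let $\varphi$ be the tail function of the budgets. Give the tails the counts $k_i=\min\{m,\lceil mp_i\rceil\}$. Give the head, if any, the count $k_0=(m-\sum_{i\ge1}k_i)^+$. This is a priced pattern, and the head contributes at most $k_0/m\le(1-\sum_ip_i)^+$ to (2).

For $1\le l\le m$ let $n_l=\sum_{i\ge1}\Pr[k_i\ge l]$. Then $(l-1)n_l\le m\lambda$ and $n_l\le d$, so $n_l\le(m\lambda+d)/l$. The expected contribution of the tails is

$$\sum_{l=1}^m\big(\varphi(l)-\varphi(l-1)\big)n_l\ \le\ (m\lambda+d)\,\mathbf E\,\varphi(M_1)\ \le\ \lambda+\frac dm,$$

by (1) with $k=1$. Take expectations in (2) and let $m\to\infty$. □

We use the following theorem of Wang and Wang [21]. *If a distribution on $[a,b]$ has a nonincreasing density and mean $a+(b-a)/d$, then there are $d$ random variables, each with this distribution, whose sum is constant.*

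**Proof of Theorem 2:** Proposition 9 gives the algorithm. Together with Theorem 1(b), it shows $\Gamma(\mathcal T)\ge\Gamma_d$ for both templates. For the reverse inequality we apply Lemma 14. Let $t$ be uniform on $(0,1)$.

*Column model, $d\le2$.* The case $d=1$ is trivial, since $\Gamma_1^{\rm col}=1$. For $d=2$ take $(t,1-t)$. This gives $\lambda=1/2=\lim_{z\to1}\gamma_2(z)$.

*Query model, $d=1$.* Take $p_1=c/t$ with $c=1/e$. The bound is $c+\int_c^1(1-c/t)\,dt=1-1/e=\gamma_1(e)$.

*Query model, $d=2$.* Take $(c/t,\ c/(1-t))$ with $c=e/(e+1)^2$. The bound is

$$2c+\int_{1/(e+1)}^{e/(e+1)}\Big(1-\frac ct-\frac c{1-t}\Big)dt=\frac{e-1}{e+1}=\gamma_2(e).$$

*Both models, $d\ge3$.* Consider the function $dz\ln z-(z-1)(z+d-1)$. At $z=e$ it equals $d-(e-1)^2>0$. At $z=d-1$ it is nonnegative, because $\ln x\ge2(x-1)/(x+1)$ for $x\ge1$. It tends to $-\infty$, so it has a root $z\ge\max\{e,d-1\}$. Put

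$$\alpha=\frac1{z+d-1},\qquad\beta=z\alpha=1-(d-1)\alpha,\qquad c=\alpha\beta.$$

The equation for $z$ gives $dc=\gamma_d(z)$ and $c\ln z/(\beta-\alpha)=1/d$. Draw the prices in one of two ways.

- With probability $d\alpha$, draw $s$ uniformly from $(0,\alpha)$. Take one price $c/s$ and $d-1$ prices $c/(1-(d-1)s)$. Their sum is $c/\big(s(1-(d-1)s)\big)$. Since $z\ge d-1$, the denominator increases on $(0,\alpha]$, and it equals $c$ at $s=\alpha$. So the sum is at least $1$.
- With the remaining probability $1-d\alpha=\beta-\alpha$, give every price the law of $c/s$ with $s$ uniform on $[\alpha,\beta]$. This law has a decreasing density on $[\alpha,\beta]$ and mean $1/d=\alpha+(\beta-\alpha)/d$. By [21] we can couple the prices so that their sum is exactly $1$.

Overall, a uniformly chosen one of the $d$ prices has the law of $c/t$. So Lemma 14 applies with $\lambda=dc=\gamma_d(z)$. As $z\ge e$, this is at most $\Gamma_d$ in both models. □

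## 8 Discussion

For unit bids and any template, the online ratio survives when irrevocability is replaced by a nearly linear bound on memory. The primal solution of one LP gives the tradeoff function, and its dual solution gives a stream on which no small summary does better.

Several questions remain. We proved that arbitrary bids are no harder than unit bids only for the classes defined by column sparsity. Does this hold for every template? Our lower bound concerns finding an allocation, and it says nothing about estimating the value of the optimum. It also stops at $N^{1+\Omega(1/\log\log N)}$ bits, the limit of the key construction. Finally, Algorithm 2 stores columns that need not fit within the budgets together. We do not know whether its ratio can be matched for $d\ge2$ by a preemptive algorithm, which must hold a feasible allocation at all times.
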